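# A Discontinuous Recovery Transition for Two Geometric Hidden Communities on the Line with Inverse-Square Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Geometric Hidden Community Model (GHCM) studied by Gaudio and Jin, pairwise observations depend on distance and carry no information beyond a visibility radius. We remove this cutoff for two symmetric communities in dimension one, assuming that the Chernoff–Hellinger divergence at distance $y$ is asymptotic to $\beta/(\lambda y)^2$, where $\lambda$ is the vertex intensity. For estimators that observe the whole line, we prove that the optimal agreement with the true labels is either $1/2$ or at least $1/2+1/(2\sqrt\beta)$. No other assumption on the observation distributions is needed, and the bound is sharp for every tail with $\beta>1$. Consequently, for every positive inverse-square tail, the optimal agreement jumps at a critical intensity, and partial recovery is possible at the critical point itself. This extends the Aizenman–Newman discontinuity theorem from percolation to noisy inference. We also add such a tail to the logarithmic-degree model, under the assumptions of Gaudio and Jin. Their one-dimensional condition $\lambda r>1$ for exact recovery is then replaced by the sharp condition $\lambda r+\beta>1$, and a polynomial-time algorithm attains the new threshold.

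## 1 Introduction

Community detection asks for the hidden labels of a set of vertices, given noisy observations of pairs. The standard model is the Stochastic Block Model (SBM); see Abbe [1]. Its exact recovery threshold is given by the Chernoff–Hellinger (CH) divergence [5]. Partial recovery is governed by a different signal-to-noise ratio. For two symmetric communities of large degree, the optimal accuracy rises continuously from that of a random guess as this ratio passes its threshold [12].

Spatial versions of the problem were studied by Abbe, Baccelli, and Sankararaman [2]. Gaudio, Niu, and Wei [16] found the exact recovery threshold of the Geometric SBM. Gaudio, Guan, Niu, and Wei [14] introduced the GHCM, and Gaudio and Jin [15] allowed its distributions to depend on distance. Hoeneveld, Otto, and Sala [17] weakened their distinctness assumptions.

Dimension one is exceptional in this theory. An empty interval longer than the visibility radius separates the data into two parts, and the labels of either part can be reversed without changing the likelihood. This is the source of the extra condition $\lambda r>1$ in [15]. Avrachenkov, Kumar, and Leskelä [9] showed that the condition disappears for positive, nonincreasing kernels stretched by a factor $\log n$.

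In this paper, we determine how much long-distance information is needed to overcome this obstruction. When the CH divergence decays as $\beta/(\lambda y)^2$, every length scale contributes equally to the evidence across a cut. We prove three results for two symmetric communities with such tails.

1. On the whole line, the optimal agreement never lies strictly between $1/2$ and $1/2+1/(2\sqrt\beta)$. It is therefore discontinuous in $\lambda$ when $\beta>0$.
2. If $\beta\le1$, no observations at bounded distances make partial recovery possible. If $\beta>1$, suitable ones do, and the excluded interval cannot be enlarged. Thus the CH divergence governs *partial* recovery here.
3. Under the assumptions of [15], adding the tail changes the exact recovery condition $\lambda r>1$ to $\lambda r+\beta>1$.

The closest earlier results come from statistical mechanics. Thouless [23] predicted that the magnetization of an inverse-square Ising chain jumps. Aizenman and Newman [7] proved that the density $\theta$ of inverse-square percolation is zero or satisfies $\beta\theta^2\ge1$, and this was extended to Ising and Potts ferromagnets in [6]. Sharpness of $\beta=1$ goes back to [18, 20], and Bhattacharya [10] obtained the exact jump for Ising ferromagnets. Percolation is the case of our model in which each observation is either perfect or blank. Gaussian observations give a spin glass on the Nishimori line, for which Okuyama and Ohzeki [21] proved order under slower decay.

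Our two main recursions are modeled on the renormalization of Duminil-Copin, Garban, and Tassion [13]. Their proofs use clusters and positive correlations, which noisy observations do not provide. The information-percolation bounds of [3, 22] do not fill this gap: they bound accuracy from above, so they cannot give a jump, and they lose a factor of two in $\beta$ for Gaussian observations. The main technical challenge is to recover the CH exponent across many scales while accounting for uncertainty in the labels on both sides of a cut.

### 1.1 Notation and Organization

For distributions $P_+(y)$ and $P_-(y)$, put
$$h(y)=1-\int\sqrt{dP_+(y)\,dP_-(y)}.$$
For two symmetric communities, the optimal exponent in the CH divergence of [15] is $1/2$, so $h(y)$ is the CH divergence at distance $y$.

For $m\in[-1,1]$, let $P_m=\frac{1+m}2P_++\frac{1-m}2P_-$. Then $dP_m=(1+mf)\,dP_0$ for a function $f=f_y$ with $|f|\le1$ and $\mathbb E_0f=0$, where $\mathbb E_0$ is expectation under $P_0$. Set $\bar h=\mathbb E_0f^2$. Since $h=\mathbb E_0[1-\sqrt{1-f^2}]$, we have $h\le\bar h\le2h$.

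For a pair $e=\{u,v\}$, write $|e|=|u-v|$, $h_e=h(|e|)$ and $\sigma_e=\sigma_u\sigma_v$. For finite measures, $\mathrm{ov}(\nu,\nu')$ is the total mass of $\nu\wedge\nu'$. For probability measures, this is the largest probability of agreement in a coupling. We write $\mathbb E^0$ for expectation with a vertex added at the origin. Constants $K$ may change from line to line. Running times count an evaluation of $f$ as one operation.

Section 2 states the results. Section 3 describes the algorithms, Section 4 sketches the impossibility proof, and Section 5 discusses what remains open. The appendices contain the proofs.

## 2 Model and Main Results

**Definition 1.** Let $\lambda>0$, and let $P_\pm(y)$ be distributions on $\mathbb R$ depending measurably on $y>0$. The *long-range GHCM* is generated as follows.

1. The vertex set $V$ is a Poisson process of intensity $\lambda$ on $\mathbb R$.
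2. The labels $\sigma_u\in\{\pm1\}$ are independent and uniform.
3. Given $V$ and $\sigma$, each pair $e$ independently receives an observation $X_e\sim P_{\sigma_e}(|e|)$.

The data are $G=(V,X)$. The *data in an interval* are its vertices and the observations among them.

**Assumption 1 (Inverse-square tail).** The limit $\beta=\lim_{y\to\infty}\lambda^2y^2h(y)$ exists and is finite.

For example, edge probabilities asymptotic to $a/y^2$ and $b/y^2$ give $\beta=\lambda^2(\sqrt a-\sqrt b)^2/2$. Gaussian observations $N(\pm a/y,1)$ give $\beta=\lambda^2a^2/2$.

Let $V_n=V\cap[0,n]$. The *agreement* of an estimator $\hat\sigma$ is
$$A_n(\hat\sigma)=\frac1{|V_n|}\max_{s=\pm1}\big|\{u\in V_n:\hat\sigma_u=s\sigma_u\}\big|.$$
Define the optimal agreement and the optimal pair correlation by
$$A^*=\lim_{n\to\infty}\sup_{\hat\sigma}\mathbb EA_n(\hat\sigma),\qquad
\rho=\lim_{n\to\infty}\frac1{(\lambda n)^2}\,\mathbb E\sum_{u,v\in V_n}\mathbb E[\sigma_u\sigma_v\mid G]^2 .$$
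Here the estimator may use all of $G$, as in the infinite-volume synchronization problem of [4]. We say that *partial recovery* is possible if $A^*>1/2$.

**Theorem 1 (Impossibility).** *Under Assumption 1, both limits exist. Either $\rho=0$ and $A^*=1/2$, or*
$$\beta\rho\ge1\qquad\text{and}\qquad A^*\ge\frac{1+\sqrt\rho}{2}\ge\frac12+\frac1{2\sqrt\beta}.$$
*The first alternative holds whenever $\beta\le1$.*

The algorithms in the next theorem use only the data in $[0,n]$.

**Theorem 2 (Achievability).** *Let $\eta>0$.*

1. *Fix $P$ with $y^2h(y)\to c\in(0,\infty)$. For all sufficiently large $\lambda$, a polynomial-time algorithm has $A_n\ge1-\eta$ with high probability.*
2. *Suppose Assumption 1 holds with $\beta>1$, and let $\theta\in[\beta^{-1/2},1]$. One can change $P$ on a bounded set of distances so that $A^*\le\frac{1+\theta}2+\eta$, while a polynomial-time algorithm has $A_n\ge\frac{1+\theta}2-\eta$ with high probability.*

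Taking $\theta=\beta^{-1/2}$ shows that the bounds in Theorem 1 are sharp for every tail with $\beta>1$.

**Corollary 1 (Discontinuity).** *Fix $P$ with $y^2h(y)\to c\in(0,\infty)$. There is $\lambda_c\in(c^{-1/2},\infty)$ such that $A^*=1/2$ for $\lambda<\lambda_c$, whereas*
$$A^*\ge\frac12+\frac1{2\lambda_c\sqrt c}\qquad\text{for all }\lambda\ge\lambda_c .$$

We next consider *exact recovery*, which means finding all labels up to a common sign with probability tending to one.

**Definition 2.** The *GHCM with a tail* is generated as in Definition 1 on a circle of length $n$. Pairs at distance $y\le r\log n$ use distributions $P'_\pm(y/\log n)$. More distant pairs use $P_\pm(y)$.

Without the tail, this is the symmetric two-community model of [15] with $d=1$. We keep its assumptions.

**Assumption 2 (Short-range observations).** The log-likelihood ratio of $P'_+(y)$ and $P'_-(y)$ is uniformly bounded, and $P'_+(y)\ne P'_-(y)$ for almost every $y\in[0,r]$.

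Let $h'$ be the divergence of $P'$, and put $I=2\lambda\int_0^rh'(y)\,dy$. This is the quantity $\lambda\nu_1rD_+$ of [15].

**Theorem 3 (Exact recovery).** *Consider the GHCM with a tail under Assumptions 1 and 2. If $I>1$ and $\lambda r+\beta>1$, a polynomial-time algorithm achieves exact recovery. If $I<1$ or $\lambda r+\beta<1$, no estimator does.*

The tail contributes only $O(1/\log n)$ divergence per vertex, yet it moves the second threshold by a constant.

## 3 Recovery Algorithms

### 3.1 The Algorithms

Both algorithms compare a predicted product $\hat\sigma_e$ with the observation $X_e$ using the *score*
$$\psi_e=\log\frac{1+\mu\hat\sigma_ef(X_e)}{1-\mu\hat\sigma_ef(X_e)}.$$
The constant $\mu<1$ is close to one and limits the effect of wrong labels.

**Partial recovery.** Divide the line into *cells* of length $\ell$.

**Definition 3 (Seed rule).** An $(\ell,m,\delta)$-*seed rule* selects either $m$ or zero vertices in each cell, using the data in that cell. For any two adjacent cells, it labels their selected vertices using the data in their union. The rule is the same at every location. With probability at least $1-\delta$, both cells must have $m$ selected vertices, labeled correctly up to a common sign.

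Let $L_0=\ell$ and $L_{j+1}=C_jL_j$. The integers $C_j$ and $W_j$ are chosen in Appendix B. A level-$j$ *tile* is an interval $[iL_j,(i+1)L_j)$, and a *block* is the union of two adjacent tiles. Each block receives a labeling of its selected vertices and a *confidence* $\Lambda\ge0$. At level zero, we use the seed rule and $\Lambda=\log(1/\delta)$.

Write $C=C_j$ and $W=W_j$. A level-$(j+1)$ block contains tiles $T_1,\dots,T_{2C}$ and sub-blocks $J_i=T_i\cup T_{i+1}$, with confidences $\Lambda_i$. The procedure **Merge** has three steps.

1. *Glue.* In turn, orient $J_{i+1}$ so that it agrees with $J_i$ on as many cells with selected vertices as possible. Label $T_i$ from $J_i$, and $T_{2C}$ from $J_{2C-1}$.
2. *Test.* For $i\in\mathcal M=\{W,\dots,2C-W\}$, sum the scores between the selected vertices of $T_{i-1-p}$ and $T_{i+1+p'}$, over $1\le p,p'\le W-2$. Let $S_i$ be this sum clipped to $[-4\log C,4\log C]$. Let $\mathcal M^\circ$ be $\mathcal M$ without its endpoints, and set
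$$w_i=\Lambda_i+S_i,\quad w=\min_{i\in\mathcal M}w_i,\quad w^\circ=\min_{i\in\mathcal M^\circ}w_i,\quad\Gamma=\min_{|i-k|\ge2}(\Lambda_i+\Lambda_k).$$
3. *Correct.* If $w^\circ<-w$, take $i^*$ with $w_{i^*}=w$ and reverse the labels on all tiles after $T_{i^*}$. In either case, output the confidence $\min\{\max(w^\circ,-w),\Gamma\}$.

The confidence is nonnegative because $w^\circ\ge w$. To label $[0,n]$, choose $j$ with $L_{j+1}\le n<L_{j+2}$ and glue the level-$j$ blocks inside $[0,n]$. Label all remaining vertices at random.

**Exact recovery.** As in [15, 16], divide the circle into cells of length about $\chi\log n$. Call a cell *occupied* if it has at least $\delta\log n$ vertices.

1. *Initialize.* Label each occupied cell by maximum likelihood. If two consecutive occupied cells span a length at most $r\log n$, find their relative sign by majority comparison with the maximum likelihood labeling of their union. Otherwise, call the right endpoint of the first cell a *gap*, and choose the relative sign across it arbitrarily.
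2. *Correct gaps.* Take $L=\log^4n,\ 2\log^4n,\ 4\log^4n,\dots$, as long as $L\le n/100$. At each scale, let $\hat S_x$ be the total score of the labeled pairs that straddle the gap $x$ and have $\log^3n<|e|\le L$. Products are predicted by following the current relative signs along the shorter arc. Simultaneously reverse the sign at every gap $x$ such that $\hat S_x<0$ and $\hat S_x<\hat S_{x'}$ for all other gaps $x'$ within distance $L$.
3. *Refine.* Orient the cells by the resulting signs. Relabel each vertex by maximum likelihood against the labeled vertices within distance $r\log n$, as in [15].

### 3.2 Proof Sketch

For partial recovery, give a block the weight $e^{-\Lambda/2}$ if its labeling is essentially correct, and $e^{\Lambda/2}$ otherwise. An orientation error has about $2C$ possible locations. The new observations reduce its expected weight by a factor $C^{-b''}$ with $b''>1$. Two separate errors contribute only a quadratic term, so the expected weight contracts from level to level.

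For exact recovery, there are about $n^{1-\lambda r}$ gaps, and the tail determines the sign across each with error probability about $n^{-\beta}$. We show that unresolved gaps stay far apart at every scale, so they can be corrected separately.

## 4 Proof Sketch of Impossibility

Let $M_u$ be the posterior mean of $\sigma_u$ given $G$ and the labels "at infinity," and let $q=\mathbb E^0M_0^2$. We first show that $\rho=q^2$. The exterior of an interval of length $L$ holds only $O(\log L)$ information about the interior, whereas the number of interior vertices fluctuates by order $\sqrt L$. This forces the labels at infinity to be useless for estimating products $\sigma_u\sigma_v$. The argument is an information-theoretic form of the Aizenman–Wehr rounding argument [8].

Next, reveal the labels near each end of an interval of length $4L$, up to a separate sign at each end. Let $\zeta(L)$ be the overlap between the two hypotheses for the relative sign. An interval $C$ times longer has order $C$ opportunities to contain such an ambiguity. We show that the longer observations preserve a given ambiguity with probability at least $C^{-\beta q^2-o(1)}$. The factor $q^2$ appears because these observations are nearly independent, with laws $P_{M_uM_v}$ or $P_{-M_uM_v}$ under the two hypotheses.

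If $\beta q^2<1$, then $\zeta$ grows until it reaches a constant. Two ambiguous intervals then let us reverse all labels between them without changing the data. This forces $q=0$.

## 5 Discussion

Corollary 1 concerns estimators that observe the whole line. The impossibility of partial recovery below $\lambda_c$ also applies to estimators confined to $[0,n]$, and the algorithms of Theorem 2 are so confined. We have not shown that confined estimators succeed all the way down to $\lambda_c$.

We also do not determine the exact jump for each fixed $P$. For Gaussian tails, the analogy with [10] suggests that $\beta\rho=1$ at $\lambda_c$. The equality cases in Theorem 3 remain open, as does the case of more than two communities, where different relabelings can have different tail divergences.

## References

[1] E. Abbe. Community detection and stochastic block models: recent developments. *JMLR*, 2018.

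[2] E. Abbe, F. Baccelli, A. Sankararaman. Community detection on Euclidean random graphs. *Information and Inference*, 2021.

[3] E. Abbe, E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.

[4] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 2018.

[5] E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.

[6] M. Aizenman, J. Chayes, L. Chayes, C. Newman. Discontinuity of the magnetization in one-dimensional $1/|x-y|^2$ Ising and Potts models. *J. Stat. Phys.*, 1988.

[7] M. Aizenman, C. Newman. Discontinuity of the percolation density in one dimensional $1/|x-y|^2$ percolation models. *Comm. Math. Phys.*, 1986.

[8] M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 1990.

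[9] K. Avrachenkov, B. R. V. Kumar, L. Leskelä. Community detection on block models with geometric kernels. arXiv:2403.02802, version of December 2026.

[10] D. Bhattacharya. Universal critical jump for inverse-square Ising ferromagnets. arXiv:2610.36131.

[11] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms*, 2007.

[12] Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 2017.

[13] H. Duminil-Copin, C. Garban, V. Tassion. Long-range models in 1D revisited. arXiv:2011.04642.

[14] J. Gaudio, C. Guan, X. Niu, E. Wei. Exact label recovery in Euclidean random graphs. arXiv:2407.11163.

[15] J. Gaudio, A. Jin. Exact recovery in the Geometric Hidden Community Model. arXiv:2601.17591.

[16] J. Gaudio, X. Niu, E. Wei. Exact community recovery in the Geometric SBM. *SODA*, 2024.

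[17] M. Hoeneveld, M. Otto, R. Sala. Discretization-free exact recovery in geometric community detection. arXiv:2609.01635.

[18] J. Imbrie, C. Newman. An intermediate phase with slow decay of correlations in one dimensional $1/|x-y|^2$ percolation, Ising and Potts models. *Comm. Math. Phys.*, 1988.

[19] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[20] C. Newman, L. Schulman. One dimensional $1/|j-i|^s$ percolation models: the existence of a transition for $s\le2$. *Comm. Math. Phys.*, 1986.

[21] M. Okuyama, M. Ohzeki. Existence of a phase transition in the one-dimensional Ising spin glass model with long-range interactions on the Nishimori line. Preprint.

[22] Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2020.

[23] D. Thouless. Long-range order in one-dimensional Ising systems. *Phys. Rev.*, 1969.

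## A Preliminaries

### A.1 Information inequalities

Locations are fixed in this subsection.

**Lemma 1.** *Let $E$ be a set of pairs and $H=\sum_{e\in E}h_e$.*

*(a) Suppose $X_E$ is conditionally independent of $\mathcal F$ given the labels. Then $I(\sigma;X_E\mid\mathcal F)\le2H$. For any $\pm1$-valued function $Z$ of the labels,*
$$\mathbb E\big(\mathbb E[Z\mid\mathcal F,X_E]-\mathbb E[Z\mid\mathcal F]\big)^2\le4H.$$

*(b) If $U\to S\to X$ is a Markov chain with $S\in\{\pm1\}$ and $X\sim P_S$, then $I(U;X)\ge\frac{\bar h}4\operatorname{Var}(\mathbb E[S\mid U])$.*

*(c) If all $h_e\le1/2$, the laws of $X_E$ under any two labelings have overlap at least $e^{-4H}/2$.*

*Proof.* For (a), compare with $\bigotimes_eP_0(|e|)$ and use $\mathrm{KL}(P_\pm\|P_0)\le\bar h\le2h$. The second claim is then Pinsker's inequality.

For (b), let $F(m)=\mathrm{KL}(P_m\|P_0)$ and $m_U=\mathbb E[S\mid U]$. Then $I(U;X)=\mathbb EF(m_U)-F(\mathbb Em_U)$, and $F''(m)=\mathbb E_0[f^2/(1+mf)]\ge\bar h/2$.

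For (c), Cauchy–Schwarz gives $\mathrm{ov}(P,Q)\ge\frac12(\int\sqrt{dP\,dQ})^2$, and $\prod_e(1-h_e)\ge e^{-2H}$. ∎

**Lemma 2 (Scores).** *Let $\kappa=1-\sqrt{1-\mu^2}$, and fix the labels and $\hat\sigma_e$. If $\hat\sigma_e=\sigma_e$, then $\mathbb Ee^{-\psi_e/2}\le1-\kappa h_e$ and $\mathbb Ee^{-\psi_e}\le1$. In all cases, both expectations are at most $1+K_\mu h_e$.*

*Proof.* Put $x=\hat\sigma_ef$ and $g(x)=(1-\mu x)/(1+\mu x)$. For $t>0$ we have $xg^t\le x$, so
$$(1+x)g^t\le(1+\mu x)g^t+(1-\mu)x.$$
Under $P_0$, the right side has mean $1$ when $t=1$, and mean $\mathbb E_0\sqrt{1-\mu^2f^2}$ when $t=1/2$. Moreover,
$$\frac{1-\sqrt{1-\mu^2x^2}}{1-\sqrt{1-x^2}}=\mu^2\frac{1+\sqrt{1-x^2}}{1+\sqrt{1-\mu^2x^2}}\ge\frac{\mu^2}{1+\sqrt{1-\mu^2}}=\kappa .$$
For the last claim, expand the smooth functions $(1\pm x)g^t$ to second order on $[-1,1]$ and use $\mathbb E_0x=0$. ∎

**Lemma 3 (Chernoff lower bound).** *Suppose finitely many pairs have $h_e\le1/2$. There are an absolute constant $K$ and odd functions $d_e$, depending only on $P_\pm(|e|)$ and satisfying $|d_e|\le Kh_e$, such that for all $m_e\in[-1,1]$,*
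$$-\log\mathrm{ov}\Big(\bigotimes_eP_{m_e},\bigotimes_eP_{-m_e}\Big)\le\sum_e(m_e^2h_e+h_e^2)+\Big|\sum_ed_e(m_e)\Big|+K\Big(\sum_eh_e\Big)^{1/2}.$$

*Proof.* By concavity in $m_e^2$, we have $B_e:=\mathbb E_0\sqrt{1-m_e^2f^2}\ge1-m_e^2h_e$. Let $\mathbb Q$ be the product of the laws $B_e^{-1}\sqrt{1-m_e^2f^2}\,dP_0$, and let $\Lambda=\sum_e\operatorname{artanh}(m_ef(X_e))$. The overlap equals $\prod_eB_e\cdot\mathbb E_{\mathbb Q}e^{-|\Lambda|}$.

Let $d_e(m_e)$ be the $\mathbb Q$-mean of the $e$th summand of $\Lambda$. It is odd in $m_e$. Both $|\sqrt{1-x^2}\operatorname{artanh}x-x|$ and $\sqrt{1-x^2}\operatorname{artanh}^2x$ are at most $Kx^2$ on $(-1,1)$. Hence that summand has absolute mean and variance at most $Kh_e$. Jensen's inequality and Cauchy–Schwarz finish the proof. ∎

### A.2 Labels at infinity

*Pin* each vertex independently with probability $\epsilon\ge0$, meaning that its label is revealed. This device is familiar from [19]. Let $\mathcal G_\epsilon$ be generated by $G$ and the pins, and let
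$$\mathcal T_\epsilon=\bigcap_{L}\big(\mathcal G_\epsilon\vee\sigma(\sigma_w:|w|>L)\big).$$

**Lemma 4.** *Suppose Assumption 1 holds with $\beta>0$. For each $\epsilon\ge0$, almost surely $\mathbb E[\sigma_u\sigma_v\mid\mathcal T_\epsilon]=\mathbb E[\sigma_u\sigma_v\mid\mathcal G_\epsilon]$ for all $u,v\in V$.*

*Proof.* Let $\Delta(u,v)$ be the expected squared difference of the two sides, given $V$. Realize $V\cap[-L,L]$ as the first $N\sim\mathrm{Pois}(2\lambda L)$ terms of an independent uniform sequence $w_1,w_2,\dots$. Generate labels, pins and observations for the whole sequence. All mutual informations below are conditional on the locations.

Let $D_t$ consist of the pins and observations among $w_1,\dots,w_t$. Let $U_t$ consist of the exterior labels and the observations between exterior vertices and $w_1,\dots,w_t$. Put $T=\lceil4\lambda L\rceil$. By the chain rule and Lemma 1(a),
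$$\sum_{t<T}I(U_t;D_{t+1}\mid D_t)\le I(U_T;D_T)\le K\int_{|x|\le L}\int_{|y|>L}h(|x-y|)\,dy\,dx=O(\log L).$$
Since $\max_t\mathbb P(N=t)=O(L^{-1/2})$,
$$\sum_{t<T}\mathbb P(N=t)\,I(U_t;D_{t+1}\mid D_t)\to0. \tag{1}$$

Let $w=w_{N+1}$, and take distinct $u,v\in V\cap[-L,L]$. After averaging over $\sigma_w$, the pair $(X_{wu},X_{wv})$ has density $1+\sigma_u\sigma_vf(X_{wu})f(X_{wv})$ with respect to the product of the laws $P_0$. This is a binary channel with input $\sigma_u\sigma_v$. By Lemma 1(b), for fixed locations and $t=N$, the information in (1) is at least
$$\tfrac14\bar h(|w-u|)\,\bar h(|w-v|)\;\mathbb E\big[(\mathbb E[\sigma_u\sigma_v\mid D_N,U_N]-\mathbb E[\sigma_u\sigma_v\mid D_N])^2\,\big|\,V\big].$$
For interior labels, conditioning on $(D_N,U_N)$ is equivalent to conditioning on $\mathcal G_\epsilon$ and all exterior labels. That field contains $\mathcal T_\epsilon$, while $D_N$ is $\mathcal G_\epsilon$-measurable. The last expectation is therefore at least $\Delta(u,v)$.

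Now $w$ is uniform, $\Delta$ is translation covariant, and $\mathbb P(N<T)\to1$. Thus (1) gives, for every $R$ and $x$,
$$\mathbb E\max_{u\ne v\in V\cap[x-R,x+R]}\bar h(|x-u|)\,\bar h(|x-v|)\,\Delta(u,v)=0.$$
Take $R$ and $x$ rational. Since $\bar h(y)>0$ for all large $y$, we get $\Delta\equiv0$. ∎

Let $M_u=\mathbb E[\sigma_u\mid\mathcal T_0]$ and $q=\mathbb E^0M_0^2$. Let $M_u^R$ be the posterior mean given $G$ and the labels outside $[u-R,u+R]$. By reverse martingale convergence, $M_0^R\to M_0$ in $L^2$, and $q^R:=\mathbb E^0(M_0^R)^2$ decreases to $q$.

Configurations in disjoint intervals are independent, so the model is mixing under translations. We use the ergodic theorem for averages over vertices without further comment.

**Lemma 5.** *Under Assumption 1, if $\beta>0$ or $q=0$, then $\rho=q^2$ and $A^*=\frac12(1+\mathbb E^0|M_0|)$.*

*Proof.* For $|u-v|>R$,
$$\big|\mathbb E[\sigma_u\sigma_v\mid\mathcal T_0]-M_uM_v\big|=\big|\mathbb E[\sigma_v(M_u^R-M_u)\mid\mathcal T_0]\big|\le\mathbb E\big[|M_u^R-M_u|\,\big|\,\mathcal T_0\big].$$
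Letting $n\to\infty$ and then $R\to\infty$ gives
$$\mathbb E\sum_{u,v\in V_n}\big|\mathbb E[\sigma_u\sigma_v\mid\mathcal T_0]-M_uM_v\big|=o(n^2). \tag{2}$$
Hence $\sum_{V_n}\hat\sigma_u(\sigma_u-M_u)=o(n)$ in $L^2$, uniformly over estimators. This gives the upper bound on $A^*$. The upper bound on $\rho$ follows from (2) and Jensen's inequality. These bounds settle the case $q=0$.

If $\beta>0$, Lemma 4 lets us replace $\mathcal T_0$ by $G$ in (2), which gives $\rho=q^2$. The labeling that maximizes $\sum_{u,v}\hat\sigma_u\hat\sigma_v\mathbb E[\sigma_u\sigma_v\mid G]$ then satisfies $|\sum\hat\sigma_uM_u|=\sum|M_u|-o(n)$ in probability. This gives $A^*$. ∎

**Lemma 6 (Local approximation).** *Suppose Assumption 1 holds with $\beta>0$, and let $\delta>0$. Let $\tilde M_u$ be the posterior mean given the data and pins in $[u-R,u+R]$. Let $\bar M_u$ be the posterior mean given $\mathcal G_\epsilon$ and the labels outside that interval. There are $\epsilon>0$ and $R$ such that*
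$$\mathbb E^0(\bar M_0-\tilde M_0)^2\le\delta^2\qquad\text{and}\qquad\mathbb E^0\tilde M_0^2\le q+\delta .$$

*Proof.* For any $R'$, the second moment of $\mathbb E[\sigma_0\mid\mathcal T_\epsilon]$ is at most $q^{R'}$ plus the probability of a pin in $[-R',R']$. It is thus at most $q+\delta$ for some $\epsilon>0$, which gives the second bound for every $R$.

Lemma 4 with $v$ pinned gives $\mathbb E[\sigma_0\mid\mathcal T_\epsilon]=\mathbb E[\sigma_0\mid\mathcal G_\epsilon]$. So $\bar M_0$ and $\tilde M_0$ have the same $L^2$ limit as $R\to\infty$. ∎

## B Proof of Partial Recovery

### B.1 Merge

**Proposition 1.** *For $b>1$ and $\eta>0$, there is $\delta=\delta(b,\eta)>0$ with the following property. Suppose there is an $(\ell,m,\delta)$-seed rule, and for some $B\ge b$,*
$$B\le(m/\ell)^2y^2h(y)\le2B\qquad\text{for all }y\ge\ell .$$
*Then the partial recovery algorithm has $2A_n-1\ge(1-2\eta)m/(\lambda\ell)-o(1)$ with high probability.*

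*Proof.* Choose $\mu$ with $b\kappa>1$. Decrease $\eta$ so that $\eta<1/4$ and
$$b':=b\big(\kappa(1-2\eta)-12\eta K_\mu\big)>1.$$
Choose $\gamma>0$ with $(1-\gamma)b'>1$. Set $C_j=(j+j_0)^{\lceil2/\gamma\rceil}$ and $W_j=\lceil C_j^{1-\gamma}\rceil$. For large $j_0$, we have $W_j\ge10$ and
$$\eta_j:=\sum_{i<j}\frac{W_i+1}{C_i}\le\eta,\qquad2C_j\big((10/W_j)^{b'}+C_j^{-2}\big)\le\tfrac14,\qquad C_{j+1}^4\le2C_j^4 .$$

For a given labeling, call a cell *$s$-good* if it has $m$ selected vertices, all labeled $s\sigma$. Call a level-$j$ block *correct* if, for some sign $s$, at least a fraction $1-\eta_j$ of the cells in each of its two tiles are $s$-good. Since $\eta<1/4$, gluing gives two overlapping correct blocks the same sign.

Let $Z=e^{-\Lambda/2}$ for a correct block and $Z=e^{\Lambda/2}$ otherwise. Let $z_j=\mathbb EZ$ at level $j$, so that $z_0\le2\sqrt\delta$. We prove that
$$z_{j+1}\le z_j/4+4C_j^4z_j^2. \tag{3}$$

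*Step 1: the scores.* Call $i\in\mathcal M$ *clean* if every incorrect sub-block has index in $\{i-1,i,i+1\}$. In that case the glued labeling has a single sign on $T_1,\dots,T_{i-2}$, and a single sign on $T_{i+2},\dots,T_{2C}$. Let $\xi$ be the product of the signs on $T_1$ and $T_{2C}$. Call $i$ a *wall* if it is clean and $\xi=-1$.

Condition on $V$, $\sigma$ and all observations at distances below $2L_j$. This determines the sub-block outputs, and leaves the observations used in $S_i$ independent. Put $N=mL_j/\ell$.

Suppose $i$ is clean. Between $T_{i-1-p}$ and $T_{i+1+p'}$, at least $(1-2\eta)N^2$ pairs have $\xi\hat\sigma_e=\sigma_e$, and at most $2\eta N^2$ do not. All of these pairs satisfy $B\le N^2(p+p'+3)^2h_e\le6B$. Since $\sum_{p,p'}(p+p'+3)^{-2}\ge\log(W/10)$, Lemma 2 gives the conditional bound
$$\mathbb Ee^{-\xi S_i/2}\le(10/W)^{b'}+C^{-2}. \tag{4}$$
The last term accounts for clipping.

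*Step 2: a deterministic bound.* Let $Z_i$ be the weight of $J_i$, and put
$$\Sigma=\sum_{|i-k|\ge2}Z_iZ_k,\qquad\Xi=C^2\Sigma+\sum_{i\text{ clean}}Z_ie^{-\xi S_i/2}.$$
We claim that the weight $Z'$ of the output is at most $\Xi$.

If two disjoint sub-blocks $J_i,J_k$ are incorrect, then $Z'\le e^{\Gamma/2}\le Z_iZ_k$. Assume from now on that this does not happen. Every incorrect index in $\mathcal M$ is then clean. We have $e^{-\Gamma/2}\le\Xi$, together with two further facts.

* (a) If $i\in\mathcal M$ is not a wall, then $e^{-w_i/2}\le\Xi$. For clean $i$ this is immediate. Otherwise some $J_k$ disjoint from $J_i$ has $Z_k\ge1$, so $e^{-w_i/2}\le C^2Z_iZ_k$.
* (b) If $i$ is a wall and $J_i$ is incorrect, then $e^{w_i/2}=Z_ie^{S_i/2}\le\Xi$.

Suppose the output is correct. If some index is as in (b), then $e^{w/2}\le\Xi$. If none is, then $\mathcal M^\circ$ contains no wall, because such a wall would be within distance one of an incorrect wall in $\mathcal M$. Then (a) gives $e^{-w^\circ/2}\le\Xi$. In either case $Z'\le\Xi$.

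Suppose the output is incorrect and no reversal was made. Errors confined to $W+1$ tiles are allowed by the definition of $\eta_{j+1}$. So $\mathcal M^\circ$ contains an index as in (b), and $Z'\le e^{w^\circ/2}\le\Xi$.

Finally, suppose the output is incorrect and a reversal was made. Reversing at a wall gives a correct output, so $i^*$ is not a wall. By (a), $Z'\le e^{-w/2}\le\Xi$. This proves the claim.

*Step 3: iteration.* Disjoint sub-blocks are independent, so $\mathbb E\Sigma\le4C^2z_j^2$. Together with (4), this proves (3).

Choose $\delta$ with $2\sqrt\delta\le1/(16C_0^4)$. By induction, $z_j\le2^{-j}/(16C_0^4)\le1/(16C_j^4)$. The final gluing uses at most $C_jC_{j+1}$ blocks, each incorrect with probability at most $z_j$. Since $C_j$ is polynomial in $j$, all of them are correct with high probability. They cover all but $o(n)$ of $[0,n]$, and the random labels contribute $o(n)$ to $\sum\hat\sigma_u\sigma_u$. ∎

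There are $O(\log n)$ levels, and each takes polynomial time.

### B.2 Seed rules

*Proof of Theorem 2(1).* Choose $y_0$ so that $3c/4\le y^2h(y)\le3c/2$ for $y\ge y_0$. Let $\ell=20y_0$ and $m=\lfloor(1-\eta)\lambda\ell\rfloor$. Select the first $m$ vertices of each cell that has that many. Label two adjacent cells by maximum likelihood.

Let $N$ be the number of vertices in the two cells. With probability tending to one as $\lambda\to\infty$, each cell has at least $m$ vertices, and each vertex has at most $N/4$ others within distance $y_0$. A cut whose smaller side has $k$ vertices then contains at least $kN/4$ pairs with $h_e\ge c'$, where $c'>0$ does not depend on $\lambda$. The Chernoff bound shows that maximum likelihood fails with probability at most $\sum_{k\ge1}N^ke^{-c'kN/4}\to0$.

Proposition 1 therefore applies with $b=2$ for large $\lambda$, and $\eta$ is arbitrary. Exhaustive search takes polynomial time, since with high probability every cell has $O(\log n)$ vertices. ∎

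*Proof of Theorem 2(2).* We may assume $\beta^{-1/2}<\theta<1$. Choose $a>1$ with $\theta=1-e^{-a\theta}$. At distances at most $R$, let the observation reveal $\sigma_e$ with probability $a/(2\lambda R)$ and be blank otherwise. We will take $R$ large.

Consider the graph of revealed pairs in an interval of length $kR$. We use the following case of [11, Theorems 3.1 and 3.6]. As $R\to\infty$, the fraction of vertices in the largest component converges in probability to the mean of the maximal solution of
$$s=1-e^{-Ts},\qquad Ts(x)=\frac a2\int_{[x-1,x+1]\cap[0,k]}s(y)\,dy,$$
and the second largest component has $o(R)$ vertices in probability.

Let $\varphi(x)=\min\{1,D\sin(\pi x/k)\}$. For fixed $D$ and $k\to\infty$, we have $T\varphi\ge(a-o(1))\varphi$. Where $\varphi\le1/2$, this follows by integrating the sine. Elsewhere it follows from the Lipschitz bound $D\pi/k$.

Hence, for $\theta''<\theta$ and large $k$, the function $\theta''\varphi$ is a subsolution, and so lies below the maximal solution. Its mean approaches $\theta''$ as $D\to\infty$.

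Fix $\theta'\in(\beta^{-1/2},\theta)$, take $k$ large, and set $\ell=kR$ and $m=\lceil\theta'\lambda\ell\rceil$. Select $m$ vertices from the largest component of each cell, if possible. As $R\to\infty$, with probability tending to one the selections in two adjacent cells exist and lie in one component of their union. Following revealed pairs then labels them correctly. Proposition 1 applies with a fixed $B=b>1$ slightly below $\beta\theta'^2$. Taking $\theta'$ near $\theta$ gives the lower bound.

For the upper bound, the size of the revealed component of the origin is dominated by the total progeny of a $\mathrm{Pois}(a)$ branching process. So it has at most $k'$ vertices with probability at least $1-\theta-\eta$, for some $k'$ independent of $R$.

On this event, reveal all labels outside the component. Its sign is then informed only by observations of length greater than $R$, whose total divergence tends to zero in probability. Lemma 1(a) gives $\mathbb E^0|M_0|\le\theta+\eta+o(1)$. Now apply Lemma 5. ∎

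## C Proof of Exact Recovery

Assume $I>1$ and $\lambda r+\beta>1$. Since $I\le2\lambda r$, we can choose $a<\lambda r$ with $2a>1$ and $a+\beta>1$. We choose $\chi$ small, then $\mu$ near one, and finally $\delta$ small.

### C.1 Initialize

We handle uninformative distances as in [15]. By Assumption 2, the measure of $\{y\le r:h'(y)<\gamma\}$ tends to zero with $\gamma$. For small $\gamma$, a Poisson Chernoff bound shows that with high probability every vertex has at most $(\delta/4)\log n$ neighbors at such rescaled distances. Every cell also has $O(\log n)$ vertices, so exhaustive search takes polynomial time.

Consider one of the maximum likelihood problems in Step 1. A labeling at Hamming distance at least $(\delta/5)\log n$ from both $\pm\sigma$ changes at least $(\delta^2/20)\log^2n$ products with divergence at least $\gamma$. Its likelihood is at least that of the truth with probability $e^{-\Omega(\log^2n)}$. There are polynomially many labelings in total.

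Thus, with high probability, every local labeling has fewer than $(\delta/5)\log n$ errors up to sign. All relative signs away from gaps are then correct.

A gap is followed by at least $r/\chi-3$ unoccupied cells. A cell is unoccupied with probability at most $n^{-\lambda\chi+\epsilon(\delta)}$, where $\epsilon(\delta)\to0$ as $\delta\to0$. For small $\chi$ and $\delta$, a given cell boundary is therefore a gap with probability at most $n^{-a}$. Distinct gaps use disjoint runs of cells, so two given boundaries are both gaps with probability at most $n^{-2a}$. In particular, with high probability all gaps are more than $50\log^4n$ apart.

### C.2 Correct gaps

Call a vertex *faulty* if it is unlabeled, or mislabeled relative to the sign of its cell. Divide the circle into arcs of length about $\log^2n$. With high probability, each arc has $(1+o(1))\lambda\log^2n$ vertices, of which at most a fraction $\eta=2\delta/(\lambda\chi)$ are faulty.

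Condition on $V$, $\sigma$ and the short-range observations, and suppose that these properties and those of Section C.1 hold. Comparing sums with integrals gives, uniformly in $x$ and $1\le D\le n/100$,
$$\sum_{e\text{ straddles }x,\ \log^3n<|e|\le D}h_e=\beta\log D+o(\log n). \tag{5}$$
Pairs with a faulty endpoint contribute at most $(2\eta\beta+o(1))\log n$ to this sum.

At scale $L$, compute scores using the *correct* relative signs at all gaps. Let $S_x$ be the total score of pairs that straddle $x$. Let $S_{xx'}$ be the total score of pairs that straddle exactly one of $x,x'$.

Suppose $x,x'$ are at distance $d\le100L$. Pairs of length at most $d/100$ cannot straddle both. Hence, for any prescribed $\varepsilon>0$, Lemma 2 and (5) give
$$\mathbb Ee^{-S_x/2}\le n^\varepsilon L^{-\beta},\qquad
\max\big\{\mathbb Ee^{-S_{xx'}/2},\ \mathbb Ee^{-(S_x+S_{x'})/2}\big\}\le n^\varepsilon d^{-2\beta},$$
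provided $\mu$ is near one and $\eta$ is small. Pairs that straddle both gaps are handled by the bound on $\mathbb Ee^{-\psi_e}$.

Now average over the gap locations. For small $\varepsilon$,
$$n^{1-2a+\varepsilon}\log n\sum_{d=1}^nd^{-2\beta}\to0\qquad\text{and}\qquad n^{1-a-\beta+\varepsilon}\to0.$$
So the following hold with high probability.

* (i) At every scale $L$, any two gaps within distance $100L$ have $S_{xx'}>0$ and $S_x+S_{x'}>0$.
* (ii) At the last scale, every gap has $S_x>0$.

We show by induction that, when scale $L$ begins, gaps with wrong signs are more than $50L$ apart. This holds at the first scale.

If $x$ is wrong, then $\hat S_x=-S_x$. Every other gap $x'$ within distance $L$ of $x$ has $\hat S_{x'}=S_{xx'}-S_x>\hat S_x$. So no such $x'$ is reversed, and $x$ is corrected if $S_x>0$. A gap $x'$ with no wrong gap within distance $L$ has $\hat S_{x'}=S_{x'}$, and becomes wrong only if $S_{x'}<0$.

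After this scale, every wrong gap therefore has $S_x\le0$. By (i), such gaps are more than $100L$ apart, which completes the induction. By (ii), no wrong gap remains at the end.

### C.3 Refine

This step follows [15]. Let $\Delta_v$ be the short-range log-likelihood ratio in favor of the true label of $v$, given all other true labels. The Poisson generating functional gives $\mathbb E^0e^{-\Delta_0/2}=n^{-I}$. The expected number of vertices with $\Delta_v\le(I-1)\log n$ is thus at most $\lambda n^{-(I-1)/2}\to0$.

Each vertex has at most $(2r/\chi+3)\delta\log n$ faulty neighbors. By Assumption 2, for small $\delta$ they change its log-likelihood ratio by less than $(I-1)\log n$. Every refined label is therefore correct, up to the global sign. This proves achievability in Theorem 3. ∎

## D Proof of Impossibility

Throughout, $L$ is large enough that $h(y)\le\min\{1/2,(\beta+1)/(\lambda y)^2\}$ for all $y>L$.

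### D.1 Ambiguous intervals

The interval $J=[x-2L,x+2L]$ has a *core* $(x-L,x+L)$ and two *collars*, namely the components of the remainder. Its *record* consists of the data in $J$ and the labels in both collars.

Let $Q$ be the law of the record, restricted to the event $|V\cap J|\le8\lambda L$. Let $\phi$ reverse the labels in the right collar, and define
$$\zeta(L)=\mathrm{ov}(Q,\phi Q).$$
The map $\phi$ fixes every record whose right collar is empty. Markov's inequality for the number of remaining vertices gives
$$\zeta(L)\ge\tfrac12e^{-\lambda L}. \tag{6}$$

**Proposition 2.** *Under Assumption 1, suppose either (a) $\beta<b<1$, or (b) $\beta>0$ and $\beta q^2<b<1$. There are $C>1$ and $L_*$ such that, for all $L\ge L_*$,*
$$\zeta(CL)\ge C^{1-b}\min\{\zeta(L),C^{-2}\}.$$
*In case (a), this remains true, with the same constants, after any change to $P$ at distances at most $L$.*

*Proof.* Let $C$ be a large multiple of $8$. Consider the large interval $[-2CL,2CL]$, and a small interval $J=[x-2L,x+2L]$ with $x\in4L\mathbb Z$ and $|x|\le CL/2$.

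Put $p=\min\{\zeta(L),C^{-2}\}$. Using the record of $J$ and independent randomness, define an event $E_x$ of probability $p$, given which that record has law proportional to $Q\wedge\phi Q$. This conditional law is invariant under $\phi$.

Let $\nu_x$ be the law of the large record given $E_x$, restricted to having at most $8\lambda CL$ vertices. Steps 1–4 prove that
$$\mathrm{ov}(\nu_x,\phi\nu_x)\ge12C^{-b}. \tag{7}$$
In those steps, all probabilities are conditional on $E_x$, and $o(1)$ refers to $L\to\infty$ with the other constants fixed.

*Step 1: split the information.* Let $A$ and $B$ be the parts of the large interval to the left and right of the core of $J$. Put
$$A^\circ=[-CL+L,\ x-3L],\qquad B^\circ=[x+3L,\ CL-L].$$
In case (b), take $\delta>0$, and pin the vertices outside $J$ as in Lemma 6. In case (a), pin all of them, and set $\tilde M_u=\sigma_u$ and $\delta=R=0$.

Within the large interval, define the following.

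* $Y$ consists of all locations, the pins, the labels in the collars of both intervals, and the observations within each of $A$, $B$ and $J$.
* $X^\circ$ consists of the observations between $A^\circ$ and $B^\circ$.
* $X'$ consists of all remaining observations.

These determine the large record. Let $\Phi$ reverse every revealed label in $B$.

The variables $Y$ and $\Phi Y$ have the same law. Indeed, the record of $J$ is invariant. Given that record, the rest of $Y$ interacts with $J$ only through its collars, and reversing all labels in $B$ preserves the law of the observations within $B$.

Let $\mathcal R$ be the event that each interval of the grid $L\mathbb Z$ in the large interval and outside $J$ has at most $2\lambda L$ vertices. It has probability $1-o(1)$, and it implies that there are at most $8\lambda CL$ vertices in total.

Every pair in $X'$ has length at least $L$. Moreover, it either has an endpoint in $[x-3L,x+3L]$ or has length at least $CL/4$. On $\mathcal R$, the first kind has total divergence at most $K(\beta+1)\sum_jj^{-2}$. The second kind has total divergence at most $K(\beta+1)$. By Lemma 1(c), the laws of $X'$ under any two labelings then have overlap at least $c_1$, where $c_1>0$ depends only on $\beta$.

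*Step 2: approximate $X^\circ$ by a product.* For $e=\{u,v\}$ with $u\in A^\circ$ and $v\in B^\circ$, put
$$m_e=(1-\delta)\tilde M_u\tilde M_v,\qquad\Pi_Y=\bigotimes_eP_{m_e}(|e|).$$
Then $\Pi_{\Phi Y}=\bigotimes_eP_{-m_e}(|e|)$. Let $\mathcal L_Y$ be the law of $X^\circ$ given $Y$. We claim that
$$\mathbb E\big[\mathrm{KL}(\mathcal L_Y\|\Pi_Y);\mathcal R\big]\le K_C\,\delta+o(1), \tag{8}$$
where $K_C$ does not depend on $\delta$. In case (a), $\mathcal L_Y=\Pi_Y$, so consider case (b).

Order the pairs, and let $\mathcal F_e$ be generated by $Y$ and the observations of $X^\circ$ before $e$. Given $\mathcal F_e$, the observation $X_e$ has law $P_{a_e}$, where $a_e=\mathbb E[\sigma_e\mid\mathcal F_e]$. Since $|m_e|\le1-\delta$, bounding KL by $\chi^2$ gives
$$\mathrm{KL}(P_{a_e}\|P_{m_e})\le2h_e(a_e-m_e)^2/\delta. \tag{9}$$

Let $M'_u$ be the posterior mean of $\sigma_u$ given all data and pins in the large interval, and all its labels outside $[u-R,u+R]$. Take $L>R$. This conditioning includes the record of $J$, so conditioning on $E_x$ does not alter $M'_u$. It also includes $\mathcal F_e$ and $\sigma_v$.

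Write $\sigma_u\sigma_v-\tilde M_u\tilde M_v=\sigma_v(\sigma_u-\tilde M_u)+\tilde M_u(\sigma_v-\tilde M_v)$. Taking conditional expectations yields
$$|a_e-m_e|\le\delta+\mathbb E\big[|M'_u-\tilde M_u|+|M'_v-\tilde M_v|\,\big|\,\mathcal F_e\big]. \tag{10}$$

The event $E_x$ may be rare, so we localize before applying Lemma 6. Define $M''_u$ like $M'_u$, but using only information inside $[u-L,u+L]$. For $u\in A^\circ\cup B^\circ$, the configuration in this interval is independent of $E_x$. The field defining $M''_u$ lies between those defining $\tilde M_u$ and $\bar M_u$. Lemma 6 and the Mecke formula give
$$\mathbb E\sum_{u\in V\cap(A^\circ\cup B^\circ)}(M''_u-\tilde M_u)^2\le2\lambda CL\delta^2 .$$

The only further observations relevant to $M'_u$ join $[u-R,u+R]$ to vertices outside $[u-L,u+L]$. On $\mathcal R$, their total divergence is $O(|V\cap[u-R,u+R]|/L)$. Apply Lemma 1(a), conditionally on $V$ and on the configuration in $J$. This gives
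$$\mathbb E\Big[\sum_u(M'_u-M''_u)^2;\mathcal R\Big]=O(1).$$

On $\mathcal R$, the pairs of $X^\circ$ at any one vertex have total divergence at most $K_C/L$. Sum (9) using (10) and the last two bounds. The chain rule for KL then gives (8).

*Step 3: compare the two products.* The variables $\tilde M_u$ for $u\in A^\circ\cup B^\circ$ are unaffected by $E_x$. Given $V$, they have symmetric laws, and families of them at distance more than $2R$ are independent. Also,
$$\int_{A^\circ}\int_{B^\circ}\frac{dv\,du}{(v-u)^2}\le\log C .$$
Put $\tilde q=\mathbb E^0\tilde M_0^2$. The Mecke formula gives
$$\mathbb E\sum_eh_em_e^2\le\beta\tilde q^2\log C+o(1),\qquad\mathbb E\sum_eh_e\le\beta\log C+o(1),\qquad\mathbb E\sum_eh_e^2=o(1).$$

The functions $d_e$ of Lemma 3 are odd. Hence $\mathbb E[d_e(m_e)d_{e'}(m_{e'})\mid V]=0$ unless the left endpoints of $e$ and $e'$ are within distance $2R$. The expected number of such pairs $(e,e')$ is $O(L^3)$, and each contributes $O(L^{-4})$. Thus $\mathbb E|\sum_ed_e(m_e)|=o(1)$.

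Lemma 3 and Jensen's inequality now give
$$\mathbb E\,\mathrm{ov}(\Pi_Y,\Pi_{\Phi Y})\ge C^{-\beta\tilde q^2}e^{-K\sqrt{\beta\log C}}-o(1). \tag{11}$$

*Step 4: couple two copies.* Give the first copy the value $Y$ and the second the value $\Phi Y$. Couple their variables $X^\circ$ maximally. Then sample the remaining labels in each copy, and couple their variables $X'$ maximally. If both couplings succeed, the two large records differ by $\phi$.

By (8), Pinsker's inequality, (11) and the invariance of $Y$,
$$\mathrm{ov}(\nu_x,\phi\nu_x)\ge c_1\Big(C^{-\beta\tilde q^2}e^{-K\sqrt{\beta\log C}}-2\sqrt{K_C\delta}-o(1)\Big).$$
In either case there is $b'<b$ such that $\beta\tilde q^2\le b'$ for all small $\delta$. Choose $C$ so that $c_1C^{-b'}e^{-K\sqrt{\beta\log C}}\ge13C^{-b}$. Then take $\delta$ small, and finally $L_*$ large. This proves (7). In case (a), no estimate used $P$ at distances at most $L$.

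*Step 5: sum over locations.* There are $k\in[C/4,C]$ choices of $x$, and the events $E_x$ are independent. Replace each $E_x$ by the event that it alone occurs. This removes mass at most $kp^2$ from each event and makes the events disjoint. Overlap is superadditive, so
$$\zeta(CL)\ge k\big(12C^{-b}p-2kp^2\big)\ge3C^{1-b}p-2C^2p^2\ge C^{1-b}p.\qquad∎$$

### D.2 Reversing an interval

**Lemma 7.** *Suppose $\zeta(L)\ge c>0$. Two copies of the model can be coupled so that, with probability at least $c'=c'(c,\beta)>0$, their data coincide, their labels agree outside $[-11L,11L]$, and their labels are opposite on $[-9L,9L]$. The same holds for the GHCM with a tail when $r\log n\le L\le n/100$.*

*Proof.* Couple the two intervals of length $4L$ centered at $\pm10L$ independently. By the definition of $\zeta$ and global sign symmetry, we can arrange the following with probability at least $c^2$. The data in each interval coincide and contain at most $8\lambda L$ vertices. The labels agree on the outer collars and are opposite on the inner collars.

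Elsewhere, use the same vertices in both copies. Give them opposite labels between the two intervals, and equal labels beyond them.

It remains to couple observations that are not internal to either interval. A pair within $[-9L,9L]$, or within the complement of $[-11L,11L]$, has the same product in both copies. We give it the same observation. Every other pair has length at least $L$ and an endpoint in $[-11L,11L]$. The conditional expected total divergence of these pairs is at most $K(\beta+1)$. Markov's inequality and Lemma 1(c) complete the proof. ∎

### D.3 Completing the proofs

*Proof of Theorem 1.* Suppose $\beta q^2<1$. One of the cases of Proposition 2 applies. By (6) and iteration, $\zeta(L)\ge C^{-2}$ along a sequence $L\to\infty$.

In the coupling of Lemma 7, consider the average
$$\frac1{2\lambda L}\sum_{u\in V\cap[-L,L]}M_u\sigma_u .$$
In each copy, it converges in probability to $\mathbb E^0[M_0\sigma_0]=q$. Each $M_u$ is a function of $G$ and the labels outside $[-11L,11L]$. With probability at least $c'$, the two averages are therefore negatives of one another. Hence $q=0$.

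We have shown that $q=0$ or $\beta q^2\ge1$. Lemma 5 and the bound $\mathbb E^0|M_0|\ge q$ give the stated alternatives.

Finally, $q<1$. Indeed, with positive probability every pair at the origin has $h_e\le1/2$, and these divergences have a finite sum. By Lemma 1(c), $\sigma_0$ is then undetermined even given all other labels. So $\beta\le1$ forces $q=0$. ∎

*Proof of Corollary 1.* Couple two intensities $\lambda<\lambda'$ by adding independent vertices. This only adds information, so $q^R$ is nondecreasing in $\lambda$.

It is also continuous. An added vertex falls in $[-R,R]$ with probability $O(\lambda'-\lambda)$. If none does, the relevant added observations have expected total divergence $O(\lambda'-\lambda)$, and Lemma 1(a) applies.

Thus $q=\inf_Rq^R$ is nondecreasing and upper semicontinuous, and hence right-continuous. Let $\lambda_c=\inf\{\lambda:q(\lambda)>0\}$. It is positive by Theorem 1 and finite by Theorem 2(1).

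For $\lambda>\lambda_c$, Theorem 1 gives $q(\lambda)\ge1/(\lambda\sqrt c)$. Right-continuity gives $q(\lambda_c)\ge1/(\lambda_c\sqrt c)$. Since $q<1$, we have $\lambda_c>c^{-1/2}$. Monotonicity and $A^*\ge(1+q)/2$ finish the proof. ∎

*Proof of impossibility in Theorem 3.* Suppose first that $\lambda r+\beta<1$, and choose $b\in(\beta,1-\lambda r)$. By (6), $\zeta(r\log n)\ge n^{-\lambda r}/2$. Iterate Proposition 2(a) up to a scale $L\in[n/(100C),n/100]$. For large $n$, this gives
$$\zeta(L)\ge\min\{n^{1-b-\lambda r-o(1)},C^{-2}\}=C^{-2}.$$
By Lemma 7, with probability at least $c'-o(1)$ two copies have the same data but labelings that are not equal up to sign. Every estimator therefore fails with probability at least $c'/2-o(1)$.

Now suppose that $I<1$. This is the single-vertex obstruction of [2, 15], and we check that it survives the tail. Take $\Theta(n/\log n)$ disjoint arcs of length $2r\log n+1$. With constant probability, the central unit interval of a given arc contains exactly one vertex $v$. Given this, $\mathbb Ee^{-\Delta_v/2}=\Theta(n^{-I})$, with $\Delta_v$ as in Section C.3.

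Under the measure tilted by $e^{-\Delta_v/2}$, the variable $\Delta_v$ is a symmetric compound Poisson sum. By Assumption 2, its variance is $O(\log n)$. Hence $\mathbb P(\Delta_v\le0)\ge n^{-I}e^{-O(\sqrt{\log n})}$. The arcs are independent, so with high probability some such $v$ has $\Delta_v\le0$. Choose the first one.

With high probability, the tail observations at every vertex have total divergence $O(1/\log n)$. They played no part in the choice of $v$, so their log-likelihood ratio for reversing $v$ tends to zero in probability.

Thus, with high probability, reversing $v$ gives a labeling whose likelihood is at least half that of the truth. The posterior probability of $\pm\sigma$ is then at most $2/3$. Every estimator therefore succeeds with probability at most $2/3+o(1)$. ∎
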